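# SHARP VARIATIONAL FORMS OF A MAXIMAL INEQUALITY FOR MARTINGALES WITH JUMPS

Claude

*Autonomous unpublished manuscript*

Nishiyama [*Ann. Probab.* **35** (2007) 1194–1200] bounded the supremum of a class of stochastic integrals with respect to a compensated integer-valued random measure by an entropy integral, on the event that the *quadratic modulus* is bounded. We replace the supremum by the largest sum of increments over $n$ disjoint time intervals, allowing the index to change between intervals. For nested partitions into $N(\varepsilon)$ cells, and under a weak-$L^2$ version of the modulus, this sum is at most of order $n\int\sqrt{\log(1+N(\varepsilon)/n)}\,d\varepsilon$, simultaneously for all $n$. The case $n=1$ contains Nishiyama's inequality. A majorizing measure form of the bound has the exact worst-case order for every nested series of partitions and every $n$. It yields the exact entropy condition, under the weak modulus, for Lépingle's inequality in the uniform norm. Under the original modulus we find the worst-case order, which can be smaller, for every entropy function. The index set is countable unless there are finitely many jumps, and the lower bounds assume that the partition at half the largest scale is nontrivial.

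**1. Introduction.** The purpose of this note is to strengthen the maximal inequality of [9] to an inequality for the variation in time. Let $\mu$ be an integer-valued random measure with compensator $\nu$, let $\mathcal W=\{W^\psi:\psi\in\Psi\}$ be a class of predictable functions, and put

$$X^\psi_t=W^\psi*(\mu-\nu)_t .$$

Suppose that $\Psi$ carries nested finite partitions $\Pi(\varepsilon)$, $0<\varepsilon\le\Delta$, into $N(\varepsilon)$ cells. Theorem 2.5 of [9] bounds the expected oscillation of $\psi\rightsquigarrow X_t^\psi$, uniformly up to a stopping time $\tau$, in terms of $K\int\sqrt{\log(1+N(\varepsilon))}\,d\varepsilon$. The bound holds on the event that the quadratic modulus, an $L^2(\nu)$-size of the brackets of the cells, is at most $K$. It was proved in [8] for finitely many jumps, and in [9] for infinitely many jumps and countable $\Psi$.

That theorem controls the largest fluctuation of the path. We study the $n$ largest together. Write $X(I)=X_t-X_s$ for $I=(s,t]$, and put

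$$V_n(X)=\sup_{I_1,\dots,I_n}\ \sum_{j=1}^n\ \sup_{\psi,\phi\in\Psi}|X^\psi(I_j)-X^\phi(I_j)|,$$

where the intervals are disjoint and may be chosen after seeing the whole path. Our main result implies that

$$E^*\,V_n(X)\,1_{\{\|\mathcal W\|^{\rm w}_{\Pi}\le K\}}\lesssim Kn\int_0^\Delta\sqrt{\log\Big(1+\frac{N(\varepsilon)}n\Big)}\,d\varepsilon .$$

Here $\|\mathcal W\|_\Pi^{\rm w}$ is a modulus, never larger than the quadratic one, which measures the brackets in weak $L^2$ only. The theorem goes beyond that of [9] in three ways.

- It holds for all $n$ at once, with an exponential tail after truncation of the large jumps.
- The entropy integral is replaced by a smaller functional, whose order cannot be improved for any $n$ or any nested $\Pi$ with $N(\Delta/2)\ge2$.
- For countable $\Psi$, the separation condition and the integrability of the envelope assumed in [9] are dropped.

Weak-$L^2$ brackets were combined with majorizing measures by Andersen, Giné, Ossiander and Zinn [1], for independent summands. Our modulus and our cell-dependent truncation follow their refinement of Ossiander's method [11], and our functional is modelled on Fernique's [4]. For martingales, [14] gives exponential bracketing inequalities, and [15] gives generic chaining bounds under Bernstein-type conditions. The preprint [10] pursues discrete-time bounds without chaining and is not used here. These works concern the supremum, that is, $n=1$.

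The sequence $V_n$ is Chanturiya's modulus of variation [3]. It also resembles the benchmark used in tracking the best expert [5]. Variational inequalities for martingales go back to Lépingle [7]. Their Banach space form [12] requires martingale cotype, which $\ell^\infty$ lacks. The stopping times in Lemma A.1 are those of the usual jump-counting argument (see [2, 12]). The new point of that lemma is a single supermartingale which counts the fluctuations of all members of a class together.

Section 2 states the results, and the Appendix contains the proofs.

## 2. Results.

Let $(E,\mathcal E)$ be a Blackwell space and $\mu$ an integer-valued random measure on $\mathbb R_+\times E$, defined on a stochastic basis. Let $\nu$ be a good version of its compensator (see Section II.1 of [6]), and let $\tau$ be a finite stopping time. As in [9], $[Z]$ denotes the least predictable majorant of $Z$, unique up to null sets of $P(d\omega)\nu(\omega;dt,dx)$. We put

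$$\overline W=\Big[\sup_\psi|W^\psi|\Big],\qquad D_A=\Big[\sup_{\psi,\phi\in A}|W^\psi-W^\phi|\Big]\quad(A\subset\Psi).$$

DEFINITION 2.1. Let $\Delta>0$ be rational. A family $\Pi=\{\Pi(\varepsilon)\}_{0<\varepsilon\le\Delta}$ of partitions of $\Psi$ into $N(\varepsilon)=N_\Pi(\varepsilon)<\infty$ nonempty cells is a *DFP* if $N$ is nonincreasing, $N(\Delta)=1$ and $N(0+)=\infty$. It is an *NFP* if, in addition, $\Pi(\varepsilon)$ refines $\Pi(\varepsilon')$ for $\varepsilon\le\varepsilon'$. The *quadratic modulus* and the *weak modulus* are

$$\|\mathcal W\|_\Pi=\sup_{\varepsilon,A}\frac{\sqrt{D_A^2*\nu_\tau}}{\varepsilon},$$

$$\|\mathcal W\|^{\rm w}_\Pi=\sup_{\varepsilon,A}\frac1\varepsilon\max\Big\{\sup_{\psi,\phi\in A}\sqrt{(W^\psi-W^\phi)^2*\nu_\tau},\ \sup_{b>0}\,b\sqrt{1_{\{D_A>b\}}*\nu_\tau}\Big\},$$

where $\varepsilon\in(0,\Delta]\cap\mathbb Q$ and $A\in\Pi(\varepsilon)$.

By Chebyshev's inequality, $\|\mathcal W\|_\Pi^{\rm w}\le\|\mathcal W\|_\Pi$. Throughout, one of the following is assumed.

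*Case* A. $\overline W*\nu$ is locally integrable, and $\nu([0,\tau]\times E)<\infty$ almost surely.

*Case* C. $\Psi$ is countable, and $(|W^\psi|^2\wedge|W^\psi|)*\nu$ is locally integrable for each $\psi$.

Case C contains Case B of [9]. In Case A the integrals are defined pathwise. We call a stochastic basis with $(\mu,\tau,\mathcal W)$ satisfying either case a *model*. For $a>0$ put

$$X^{a,\psi}=W^\psi1_{\{\overline W\le a\}}*(\mu-\nu).$$

DEFINITION 2.2. For $x\in\mathbb R^\Psi$ let $|x|_\delta=\max_{A\in\Pi(\delta)}\sup_{\psi,\phi\in A}|x^\psi-x^\phi|$. For an $\mathbb R^\Psi$-valued process $Y$, put

$$V_n^\delta(Y)=\sup\sum_{j=1}^n|Y(I_j)|_\delta,\qquad \mathrm{Var}_r(Y)=\sup\Big(\sum_j|Y(I_j)|_\Delta^r\Big)^{1/r}.$$

The suprema are over $n$, respectively finitely many, disjoint intervals $I_j=(s_j,t_j]\subset(0,\tau]$. We write $V_n=V_n^\Delta$. For real processes the same symbols are used with the absolute value. Finally, let

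$$h(x)=\sqrt{\log(1+1/x)},\qquad g(x)=xh(x),\qquad g(0)=0,$$

$$\Gamma_n(\delta)=\sup_m\int_0^\delta\sum_{A\in\Pi(\varepsilon)}g\big(n\,m(A)\big)\,d\varepsilon,$$

where $m$ runs over the finitely supported probability measures on $\Psi$.

The function $g$ is increasing and concave, hence subadditive, and $h(x)^2\ge1/(1+x)$. With Jensen's inequality, these facts give

$$\delta\sqrt{n/2}\ \le\ \Gamma_n(\delta)\ \le\ n\int_0^\delta\sqrt{\log(1+N(\varepsilon)/n)}\,d\varepsilon .\tag{1}$$

Also $\Gamma_n\le n\Gamma_1$. We write $\lesssim$ and $\asymp$ for inequality and equivalence up to universal constants, and $E^*$ for outer expectation. A random variable $\xi\ge0$ is called *standard* if $Ee^\xi\le2$.

**THEOREM 2.3.** *Let $\Pi$ be an NFP, $\delta\in(0,\Delta]$ and $K>0$. Suppose that $\Gamma_1(\delta)<\infty$ and $0<a\le\delta K/\sqrt{\log(1+N(\delta))}$. There is a standard $\xi$ such that, almost surely on $\{\|\mathcal W\|_\Pi^{\rm w}\le K\}$, the following two inequalities hold for all $n\ge1$:*

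(i) $\quad V_n^\delta(X^a)\lesssim K\{\Gamma_n(\delta)+\delta\xi\}$;

(ii) $\quad\displaystyle\max_{A\in\Pi(\delta)}\sup_{\psi,\phi\in A}V_n(X^{a,\psi}-X^{a,\phi})\lesssim K\{\Gamma_1(\delta)+\delta\sqrt n+\delta\xi\}$.

*Moreover, if $\Gamma_1(\Delta)<\infty$, the untruncated process satisfies*

(iii) $\quad\displaystyle E^*\sup_{n\ge1}\frac{V_n(X)}{\Gamma_n(\Delta)}\,1_{\{\|\mathcal W\|^{\rm w}_\Pi\le K\}}\lesssim K.$

By (1), part (i) with $n=1$ implies Theorem 2.5(i) of [9]. Part (ii) strengthens that result in another way. The $n$th largest of a family of increments over disjoint intervals is at most $V_n/n$. Hence, for $r>2$,

$$E^*\max_{A\in\Pi(\delta)}\sup_{\psi,\phi\in A}\mathrm{Var}_r(X^{a,\psi}-X^{a,\phi})\,1_{\{\|\mathcal W\|^{\rm w}_\Pi\le K\}}\lesssim K\Big\{\Gamma_1(\delta)+\delta\Big(\frac r{r-2}\Big)^{1/r}\Big\}.$$

Thus the supremum over time in [9] may be replaced by the $r$-variation, at the price of a constant depending on $r$.

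The next theorem shows that $\Gamma_n$ is the right functional. The condition $N(\Delta/2)\ge2$ prevents $\Delta$ from being artificially large.

**THEOREM 2.4.** *For every NFP $\Pi$ with $N(\Delta/2)\ge2$ and every $n\ge1$,*

$$\sup E^*V_n(X)\asymp\Gamma_n(\Delta),$$

*where the supremum is over all models with $\|\mathcal W\|_\Pi^{\rm w}\le1$. Poisson random measures of finite intensity, with bounded deterministic integrands, suffice for the lower bound.*

We next turn to the paths of $X$ in the uniform norm. Part (i) below improves Theorem 2.6 of [9].

**COROLLARY 2.5.** *Let $\Pi$ be an NFP.*

(i) *If $\int_0^\Delta\sqrt{\log N(\varepsilon)}\,d\varepsilon<\infty$, then, almost surely on $\{\|\mathcal W\|_\Pi^{\rm w}<\infty\}$, $t\rightsquigarrow X_t$ is a càdlàg map from $[0,\tau]$ into $\ell^\infty(\Psi)$.*

(ii) *Let $2<r<\infty$ and $\Lambda_r=(\int_0^\Delta\varepsilon^{r-1}N(\varepsilon)\,d\varepsilon)^{1/r}$. Then, for $K>0$,*

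$$E^*\,\mathrm{Var}_r(X)1_{\{\|\mathcal W\|_\Pi^{\rm w}\le K\}}\le C_rK\Lambda_r .$$

*Conversely, if $\Psi$ is countable and $N(\Delta/2)\ge2$, there is a Poisson model with $\|\mathcal W\|_\Pi^{\rm w}\le1$ and $E\,\mathrm{Var}_r(X)\ge c_r\Lambda_r$. In this model $\mathrm{Var}_r(X)=\infty$ almost surely if $\Lambda_r=\infty$. The positive constants $c_r,C_r$ depend only on $r$.*

Under the quadratic modulus itself the answer is different. For an entropy function $N$, put

$$N_n(s)=\min\{N(\varepsilon):\varepsilon\in(0,\Delta]\cap\mathbb Q,\ \varepsilon^2(n\wedge N(\varepsilon))\le s^2\},$$

$$J_n[N]=\sqrt n\int_0^\Delta\sqrt{\log(1+N_n(s))}\,ds .$$

**THEOREM 2.6.** (i) *For every DFP $\Pi$ with $J_1[N_\Pi]<\infty$ and every $K>0$,*

$$E^*\sup_{n\ge1}\frac{V_n(X)}{J_n[N_\Pi]}\,1_{\{\|\mathcal W\|_\Pi\le K\}}\lesssim K.$$

(ii) *Let $N:(0,\Delta]\to\mathbb N$ be nonincreasing, with $N(\Delta)=1$, $N(\Delta/2)\ge2$ and $N(0+)=\infty$. There is an NFP $\Pi$ of a countable set, with $N_\Pi\le N$, such that for every $n$*

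$$\sup E\,V_n(X)\asymp J_n[N],$$

*where the supremum is over all models with $\|\mathcal W\|_\Pi\le1$.*

Since $J_1[N]=\int_0^\Delta\sqrt{\log(1+N(\varepsilon))}\,d\varepsilon$, part (i) contains Theorem 2.5(ii) of [9], without the additional term that appears there.

REMARK. Take $\Delta=1$. The NFP constructed for Theorem 2.6(ii) satisfies $N_\Pi(\varepsilon)\ge N(2\varepsilon)/2$ for $\varepsilon\le1/2$, and uniform measures give equality on the right of (1). So that entropy bound is also sharp for every such $N$. Over all NFPs with $N_\Pi\le N$, the worst-case orders of $EV_n(X)$ as $n\to\infty$ are as follows.

| Entropy | $\Vert\mathcal W\Vert^{\rm w}_\Pi\le1$ | $\Vert\mathcal W\Vert_\Pi\le1$ |
|---|---|---|
| $N=\lceil\varepsilon^{-d}\rceil$, $0<d<2$ | $\sqrt n$ | $\sqrt n$ |
| $N=\lceil\varepsilon^{-2}\rceil$ | $\sqrt n\log n$ | $\sqrt{n\log n}$ |
| $N=\lceil\varepsilon^{-d}\rceil$, $d>2$ | $n^{1-1/d}$ | $\sqrt{n\log n}$ |
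| $N=\lceil\exp(\varepsilon^{-\alpha}-1)\rceil$, $0<\alpha<2$ | $n(\log n)^{1/2-1/\alpha}$ | $n^{1/2+\alpha/4}$ |

In the last row, a finite quadratic modulus gives finite $r$-variation for $r>4/(2-\alpha)$. No uniform bound exists for $r<4/(2-\alpha)$, because $\mathrm{Var}_r\ge n^{1/r-1}V_n$.

## APPENDIX: PROOFS

We write $M[f]=f*(\mu-\nu)$. The symbol $\xi$, with or without indices, denotes a standard variable which may change from line to line. Convex combinations and lower limits of standard variables are standard. Also, if positive weights $w_i$ sum to one, then

$$\xi_i\le\xi+\log(1/w_i)\quad\text{for all }i,\qquad\text{where }e^\xi=\sum_iw_ie^{\xi_i}.\tag{2}$$

If $M$ is a local martingale with $M_0=0$ and jumps bounded by $c$, then $\exp\{M-c^{-2}(e^c-1-c)\langle M\rangle\}$ is a supermartingale. This is the standard fact behind Bernstein's inequality; see [14]. If $|f|\le1$, the jumps of $M[f]$ are bounded by 2, and $d\langle M[f]\rangle\le d(f^2*\nu)$. Hence

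$$\exp\{\pm M[f]-2f^2*\nu\}\ \text{ are supermartingales.}\tag{3}$$

In particular, if $0\le u\le1$ is predictable and $u*\nu_\infty\le v$ for a constant $v$, then

$$u*(\mu+\nu)_\infty\lesssim v+\xi .\tag{4}$$

For $\theta>0$ put $\beta(\theta)=\theta\wedge\theta^{-1}$ and $\kappa(\theta)=e^{-\theta^2}/\theta$.

**LEMMA A.1.** *Let $f_1,\dots,f_L$ be predictable functions vanishing after $\tau$, with $|f_i|\le\beta(\theta)$ and $f_i^2*\nu_\infty\le1$. There is a standard $\xi$ such that, almost surely, for all $n$ and all disjoint intervals $I_1,\dots,I_n$,*

$$\sum_{j=1}^n\max_i|M[f_i](I_j)|\lesssim n\theta+L\kappa(\theta)+\beta(\theta)\xi .$$

PROOF. Put $\beta=\beta(\theta)$ and $p=1\vee\theta^2$, so that $\beta p=\theta$. Let $Y^i=M[f_i]/\beta$ and $C^i=2\beta^{-2}f_i^2*\nu$. Define $T_0=0$ and

$$T_{l+1}=\inf\{t>T_l:\max_i|Y^i_t-Y^i_{T_l}|\ge6p\}.$$

Let $R$ be the number of finite $T_l$ with $l\ge1$. It is finite because the paths are càdlàg and constant after $\tau$. On an interval containing $r$ of these times, every $Y^i$ has increment at most $8p(r+2)$ in absolute value. So the sum in the lemma is at most $8\theta(2n+R)$, and it remains to bound $R$.

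Fix $l$. Let $y^i,c^i$ be the increments of $Y^i,C^i$ since $T_l$, taken to be zero before $T_l$. Put

$$F=1+e^{-2p}\sum_ie^{-c^i}(\cosh y^i-1),\qquad B=e^{-2p}\sum_ic^i .$$

By (3), $e^{-c^i}\cosh y^i$ is a supermartingale. Since $c\mapsto e^{-c}+c$ increases on $\mathbb R_+$, so is $F-B$. The process $H=e^{-B}$ is predictable and decreasing, and integration by parts gives

$$d(FH)=H\,d(F-B)+(H\,dB+F_-\,dH).$$

The last bracket is nonpositive, since $F_-\ge1$ and $H\,dB+dH\le0$. Thus $FH$ is a positive supermartingale starting at 1. Stop it at $T_{l+1}$ and multiply over $l$. By optional stopping and Fatou's lemma, the terminal value $U$ of the product satisfies $EU\le1$.

For each finite $T_{l+1}$, choose $i$ with $|y^i|\ge6p$ at that time. Call the step *fast* if $c^i\le2p$ at that time, and *slow* otherwise. At the end of a fast step,

$$F\ge1+e^{-4p}(\cosh6p-1)\ge e^p,$$

while $F\ge1$ always. Since $C^i_\infty\le2\beta^{-2}$, the number $R'$ of fast steps satisfies

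$$pR'\le\log^+U+2L\beta^{-2}e^{-2p},$$

and $\log^+U$ is standard.

If $\theta\ge1$, then $C^i_\infty\le2p$, so no step is slow, and $pR\le\log^+U+Le^{-p}$. If $\theta<1$, at most $L/\theta^2$ steps are slow, so $pR\le\log^+U+2L/\theta^2$. Multiplying by $\beta$ proves the lemma in both cases. $\square$

PROOF OF THEOREM 2.3(i). We may take $K=1$. Put $\varepsilon_k=2^{-k}\delta$ and $\mathcal A_k=\Pi(\varepsilon_k)$. Cells at different levels are regarded as distinct. For $A\in\mathcal A_k$, put $\varepsilon_A=\varepsilon_k$ and fix $\psi_A\in A$. Let $A_k(\psi)$ be the cell of $\mathcal A_k$ containing $\psi$, and let $B'$ denote the parent of a cell $B$. By taking minima, we may assume that $D_B\le D_{B'}\le2\overline W$ everywhere.

*Step 1: localization.* Let $\Psi_0=\Psi$ in Case C, and let $\Psi_0$ be the countable set of all $\psi_A$ in Case A. Consider the inequalities

$$(W^\psi-W^\phi)^2*\nu_t\le\varepsilon_A^2,\qquad b^21_{\{D_A>b\}}*\nu_t\le\varepsilon_A^2,\tag{5}$$

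for all cells $A$, all $\psi,\phi\in A\cap\Psi_0$ and all rational $b>0$. The set $S$ of $(\omega,t)$ with $t\le\tau$ at which they all hold is predictable, and its sections are initial intervals. By nesting, the bounds defining the modulus extend to irrational $\varepsilon$. So the section is $[0,\tau]$ almost surely on $\{\|\mathcal W\|_\Pi^{\rm w}\le1\}$.

Multiplying all $W^\psi$ and $D_A$ by $1_S$ does not change the integrals up to time $\tau$ on this event. We may therefore assume that (5) holds for $t=\infty$ and, by monotone convergence, for all $b>0$.

*Step 2: weights.* Fix $n$ and a depth $q\ge1$. Until Step 5, cells belong to $\mathcal A_0,\dots,\mathcal A_q$. For a probability measure $m$ on $\mathcal A_q$, put

$$\Phi(m)=\sum_A\varepsilon_Ag(nm(A)).$$

By subadditivity, the integrand defining $\Gamma_n=\Gamma_n(\delta)$ is nonincreasing in $\varepsilon$. Hence $\Phi\le2\Gamma_n$.

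Let $m$ maximize $\Phi$. We have

$$g'(x)=h(x)-\frac1{2(1+x)h(x)}\in[h(x)/2,\,h(x)].$$

As $g'(0+)=\infty$, the measure $m$ charges every cell. By Lagrange's rule, $n\sum_{A\ni\psi}\varepsilon_Ag'(nm(A))$ does not depend on $\psi$. It therefore equals its $m$-average, which is at most $\Phi(m)$. Thus

$$n\sum_{A\ni\psi}\varepsilon_Ah(nm(A))\le4\Gamma_n\qquad\forall\psi .$$

Let $m_0$ be uniform on $\{\psi_A:A\in\mathcal A_0\}$, and put $x_A=nm(A)+m_0(A)$. Let $\theta_A$ be the power of two, with exponent in $\mathbb Z$, such that $h(x_A)\le\theta_A<2h(x_A)$. Then $\theta_B\ge\theta_{B'}$, and

$$\kappa(\theta_A)\le\frac{x_A}{(1+x_A)h(x_A)}\le g(x_A).$$

Consequently, for any $\psi_1,\dots,\psi_n$,

$$Q:=\sum_{j=1}^n\sum_{A\ni\psi_j}\varepsilon_A\theta_A+\sum_A\varepsilon_A\kappa(\theta_A)\le12\Gamma_n.\tag{6}$$

*Step 3: decomposition.* Put $b_A=4\varepsilon_A/(1\vee\theta_A)$. For $A\in\mathcal A_0$ we have $x_A\ge1/N(\delta)$, and so $b_A\ge2a$. Define

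$$G_A=\{\overline W\le a\}\quad(A\in\mathcal A_0),\qquad G_B=G_{B'}\cap\{D_{B'}\le b_B\}.$$

Then $D_A\le b_A$ on $G_A$ for every $A$. Put $f_B=(W^{\psi_B}-W^{\psi_{B'}})1_{G_B}$. Writing $A_k=A_k(\psi)$, we have

$$\begin{aligned}(W^\psi-W^{\psi_{A_0}})1_{\{\overline W\le a\}}={}&\sum_{k=1}^qf_{A_k}+\sum_{k=1}^q(W^\psi-W^{\psi_{A_{k-1}}})1_{G_{A_{k-1}}\setminus G_{A_k}}\\&+(W^\psi-W^{\psi_{A_q}})1_{G_{A_q}} .\end{aligned}\tag{7}$$

*Step 4: the two sums in (7).* Take disjoint intervals $I_1,\dots,I_n$ and indices $\psi_1,\dots,\psi_n$. We integrate (7), with $\psi=\psi_j$, against $\mu-\nu$ over $I_j$, and sum the absolute values over $j$. The standard variables and null sets below do not depend on the intervals or the indices. The letter $\theta$ runs over powers of two, so that $\sum_\theta\beta(\theta)=3$.

(a) For $B\in\mathcal A_k$ we have $|f_B|\le b_B$ and $f_B^2*\nu_\infty\le4\varepsilon_k^2$. Split $f_B=f_B'+f_B''$, where

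$$f_B'=f_B1_{\{|f_B|\le4\varepsilon_k\beta(\theta_B)\}}.$$

For each $(k,\theta)$, apply Lemma A.1 to the class $\{f_B'/(4\varepsilon_k):B\in\mathcal A_k,\ \theta_B=\theta\}$ and to those $I_j$ for which $\theta_{A_k(\psi_j)}=\theta$. The total contribution of the $f_B'$ is

$$\lesssim Q+\sum_{k,\theta}\varepsilon_k\beta(\theta)\xi_{k,\theta}\lesssim Q+\delta\xi.$$

The function $f_B''$ vanishes unless $\theta_B<1$. In that case

$$|f_B''|*\nu_\infty\le\varepsilon_k/\theta_B\lesssim\varepsilon_k\kappa(\theta_B).\tag{8}$$

(b) Let $B=A_k(\psi)$ and $A=B'$. The $k$th term of the second sum in (7) is bounded in absolute value by

$$D_A1_{\{b_B<D_A\le b_A\}}\le2\sum_{1\vee\theta_A\le\theta\le1\vee\theta_B}u_{A,\theta},\qquad u_{A,\theta}=\frac{4\varepsilon_k}\theta1_{\{D_A>4\varepsilon_k/\theta\}} .$$

By (5), $u_{A,\theta}^2*\nu_\infty\le4\varepsilon_k^2$ and $u_{A,\theta}*\nu_\infty\le\varepsilon_k\theta$. It suffices to bound the increments of $u_{A,\theta}*(\mu+\nu)$, and

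$$(u_{A,\theta}*(\mu+\nu))(I)\le|M[u_{A,\theta}](I)|+2\varepsilon_k\theta .$$

For each $k$ and $\theta\ge2$, apply Lemma A.1 to the class $\{u_{A,\theta}/(4\varepsilon_k):A\in\mathcal A_{k-1},\ \theta_A\le\theta\}$ and to those $I_j$ for which $\theta_{A_{k-1}(\psi_j)}\le\theta\le\theta_{A_k(\psi_j)}$. Since

$$\sum_{\theta\le\theta_B}\theta\le2\theta_B,\qquad\sum_{\theta\ge\theta_A}\kappa(\theta)\le2\kappa(\theta_A),$$

these terms also contribute $\lesssim Q+\delta\xi$.

(c) There remain the $f_B''$ and those $u_{A,1}$ with $\theta_A\le1$. Let $w_k$ be the pointwise maximum of these $|f_B''|$ and $u_{A,1}$, over $B\in\mathcal A_k$ and $A\in\mathcal A_{k-1}$. Then $w_k\le4\varepsilon_k$. By (8), and because $\kappa(\theta)\ge1/e$ for $\theta\le1$,

$$w_k*\nu_\infty\lesssim\varepsilon_k\sum_{A\in\mathcal A_{k-1}\cup\mathcal A_k}\kappa(\theta_A).$$

The intervals are disjoint, so the remaining terms contribute at most $3\sum_kw_k*(\mu+\nu)_\infty$. By (4), this is $\lesssim Q+\delta\xi$.

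By (6), the two sums in (7) together contribute $\lesssim\Gamma_n+\delta\xi_{n,q}$.

*Step 5: passage to the limit.* The last term of (7) is bounded by $4\varepsilon_q$. In Case A its integral is at most $4\varepsilon_q(\mu+\nu)([0,\tau]\times E)$, which tends to zero. In Case C, (5) and Doob's inequality show that the supremum of its integral has second moment at most $4\varepsilon_q^2$. This supremum therefore tends to zero almost surely, for each of the countably many $\psi$.

Put $\xi_n=\liminf_q\xi_{n,q}$. Since $|x|_\delta\le2\sup_\psi|x^\psi-x^{\psi_{A_0(\psi)}}|$, we obtain

$$V_n^\delta(X^a)\lesssim\Gamma_n+\delta\xi_n .$$

Finally, apply (2) with the weights $1/(n(n+1))$. By (1), $\delta\log(n(n+1))\lesssim\Gamma_n$, and the claim follows. $\square$

PROOF OF THEOREM 2.3(ii). Use the weights of Step 2 for a single interval, so that $x_A=m(A)+m_0(A)\le2$ and $\theta_A\ge1$. Steps 4(b) and 4(c), applied to the interval $(0,\tau]$, bound the *total* variation of the integral of the second sum in (7). The bound is $\lesssim\Gamma_1+\delta\xi$, uniformly in $\psi$.

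For the first sum, let $f=f_B/(4\varepsilon_B)$ and $\rho=1/(\theta_B\vee\sqrt n)$. Apply Lemma A.1 with $L=1$ and $\theta=\rho$ to $f1_{\{|f|\le\rho\}}$. Apply (4) to $\theta_B|f|1_{\{|f|>\rho\}}$, whose $\nu$-integral is at most $\theta_B/\rho$. This gives

$$V_n(M[f_B])\lesssim\varepsilon_B\big(\sqrt n+\theta_B+\xi_B/\theta_B\big).$$

The weights $x_B/2$, $B\in\mathcal A_k$, sum to one, and $\log(2/x_B)\le1+\theta_B^2$. By (2), therefore,

$$V_n(M[f_B])\lesssim\varepsilon_k(\sqrt n+\theta_B+\xi_k)\qquad\forall B\in\mathcal A_k .$$

Sum along the cells containing $\psi$, use (6), and conclude as in Step 5. $\square$

PROOF OF THEOREM 2.3(iii). Take $K=1$, localize as in Step 1, and put $D=D_\Psi$. Subtracting a fixed $W^{\psi_0}$ from every $W^\psi$ changes neither $V_n$ nor the modulus, and gives $\overline W\le D$. With $a=\delta=\Delta$,

$$V_n(X)\le V_n(X^a)+D1_{\{D>\Delta\}}*(\mu+\nu)_\tau .$$

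Integrating the tail bound in (5) gives $D1_{\{D>\Delta\}}*\nu_\tau\le2\Delta$. So the last term has mean at most $4\Delta$. Now use (i) and (1). $\square$

PROOF OF THEOREM 2.4. Only the lower bound remains to be proved. Use the notation above with $\delta=\Delta$. Fix $m$ and $q$, let $A$ range over $\mathcal A_1,\dots,\mathcal A_q$, and now put $x_A=nm(A)$. Since

$$\Gamma_n(\Delta)\le\sup_{m,q}\sum_A\varepsilon_Ag(x_A),$$

it suffices to bound this sum by a constant times the supremum over models.

*Step 1: reduction to Gaussian vectors.* Let $\lambda_L$ put mass $4^l/(2L)$ at each of the points $\pm2^{-l}$, $L<l\le2L$. Then

$$\int x^2\,d\lambda_L=1,\qquad\sup_{b>0}b^2\lambda_L(|x|>b)\le\frac4{3L}.\tag{9}$$

The compound Poisson law with Lévy measure $\lambda_L$ is symmetric, has variance 1 and fourth moment at most 4, and tends to $N(0,1)$ as $L\to\infty$.

Let $Z_{j,A}$, $1\le j\le n$, be centered jointly Gaussian variables with $\sum_jEZ_{j,A}^2\le2$ for each $A$. Put

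$$Y_j^\psi=\sum_{A\ni\psi}\varepsilon_AZ_{j,A}.$$

By Minkowski's inequality, $\sum_jE(Y_j^\psi-Y_j^\phi)^2\le8\varepsilon_k^2$ whenever $\psi,\phi$ share a cell of $\mathcal A_k$.

Represent $Y_j^\psi$ in law as a finite sum $\sum_ic_{j,i}(\psi)\zeta_i$, where the $\zeta_i$ are independent standard normal variables and the $c_{j,i}$ are constant on the cells of $\mathcal A_q$. Take a Poisson measure on $(0,n]$ with marks $(i,x)$ and intensity $dt\,\lambda_L(dx)$ for each $i$. Put $\tau=n$ and $W^\psi(t,i,x)=c_{\lceil t\rceil,i}(\psi)x$.

The brackets are bounded by a fixed multiple of $|x|$, and they vanish for $\varepsilon\le\varepsilon_q$. By (9), the weak modulus is at most 6 for large $L$. Moreover, $X((j-1,j])$ converges in law to $Y_j$. By Fatou's lemma and scaling, the supremum over models is at least $\frac16\sum_jE|Y_j|_\Delta$.

Now assign to the cells nested intervals $I_A\subset(0,n]$ of length $x_A$, open on the left and closed on the right, which partition $(0,n]$ at each level.

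*Step 2: cells with $x_A\ge1$.* Let $n_A$ be the number of integers in $I_A$. Put $Z_{j,A}=\zeta_j/\sqrt{n_A}$ if $j\in I_A$, and $Z_{j,A}=0$ otherwise. Choose $\psi_j$ in the cell of $\mathcal A_q$ whose interval contains $j$, and choose $\phi_j\notin A_1(\psi_j)$. Then $Y_j^{\phi_j}=0$, so

$$\sum_jE|Y_j|_\Delta\ge\sqrt{2/\pi}\,\sum_A\varepsilon_A\sqrt{n_A}\gtrsim\sum_{A:\,x_A\ge1}\varepsilon_Ag(x_A).$$

Here we used $n_A\ge\lfloor x_A\rfloor$ and $g(x)\le\sqrt x$.

*Step 3: cells with $x_A<1$.* Let $m_j(A)$ be the length of $I_A\cap(j-1,j]$. This defines a probability measure $m_j$ on $\mathcal A_q$. Call $A$ *active* at $j$ if $x_A<1$ and $m_j(A)>0$. Each cell is active at most twice. Let the $Z_{j,A}$ be independent standard normal variables for active pairs, and zero otherwise.

Talagrand's theorem [13] states the following. For a centered Gaussian process $Y$ on a finite set, with balls $B(t,\varepsilon)$ in its canonical distance, there is a probability measure $m'$ such that

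$$\sup_t\int_0^\infty\sqrt{\log\frac1{m'(B(t,\varepsilon))}}\,d\varepsilon\lesssim E\sup_tY^t .$$

Apply this to $Y_j$. If $A$ is active, $\psi\in A$ and $\phi\notin A$, the distance between $\psi$ and $\phi$ is at least $\varepsilon_A$. Integrating over the disjoint ranges $(\varepsilon_A/2,\varepsilon_A)$, we get

$$\sum_{A\ni\psi,\ A\text{ active}}\varepsilon_A\sqrt{\log(1/m'(A))}\lesssim E|Y_j|_\Delta\qquad\forall\psi.\tag{10}$$

Since $A\ne\Psi$, we also have $\varepsilon_A\lesssim E|Y_j|_\Delta$ for every active $A$.

For $x>0$ and $0<y\le1$, we have $\log(1+1/x)\le\log(1/y)+y/x$. Hence

$$g(m_j(A))\le m_j(A)\sqrt{\log(1/m'(A))}+\sqrt{m_j(A)m'(A)} .$$

Multiply by $\varepsilon_A$ and sum over the active cells. The first terms are controlled by integrating (10) against $m_j$. By the Cauchy–Schwarz inequality at each level, the second terms sum to at most twice the largest active $\varepsilon_A$. Summing over $j$ and using subadditivity, we obtain

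$$\sum_{A:\,x_A<1}\varepsilon_Ag(x_A)\lesssim\sum_jE|Y_j|_\Delta .$$

Together with Step 2, this proves the theorem. $\square$

PROOF OF COROLLARY 2.5. (i) By (1) and dominated convergence, $\Gamma_n(\Delta)=o(n)$. Apply Theorem 2.3(iii) with $K=1,2,\dots$. Almost surely on the stated event, $V_1(X)<\infty$ and $V_n(X)=o(n)$.

Hence, for each $\eta>0$, there is a bound on the number of disjoint intervals with $|X(I)|_\Delta>\eta$. We also have $\sup_\psi|x^\psi|\le|x|_\Delta+|x^{\psi_0}|$ for any fixed $\psi_0$. So $X$ is bounded, and it is Cauchy in $\ell^\infty(\Psi)$ along every monotone sequence of times. Its right limits equal $X_t$, because every coordinate is right-continuous.

(ii) Assume $\Lambda_r<\infty$. Ordering the increments by size gives

$$\mathrm{Var}_r(X)\le\sup_n\frac{V_n(X)}{\Gamma_n}\,\Big(\sum_n(\Gamma_n/n)^r\Big)^{1/r}.$$

By (1), $\Gamma_n/n\le\sum_{k\ge1}\varepsilon_kh_{k,n}$, where $h_{k,n}=h(n/N(\varepsilon_k))$. Fix $2<s<r<s'$, and define $S_n$ by

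$$S_n^r=\sum_k\varepsilon_k^r(h_{k,n}^s+h_{k,n}^{s'}).$$

Then

$$\varepsilon_kh_{k,n}\le S_n\min\{(S_n/\varepsilon_k)^{r/s-1},\ (S_n/\varepsilon_k)^{r/s'-1}\}.$$

Summing two geometric series gives $\Gamma_n/n\le C_rS_n$. For $p>2$,

$$\sum_nh_{k,n}^p\le N(\varepsilon_k)\int_0^\infty h(x)^p\,dx<\infty .$$

Thus $\sum_nS_n^r\le C_r\sum_k\varepsilon_k^rN(\varepsilon_k)$. The last sum is comparable to $\Lambda_r^r$, with constants depending on $r$. The upper bound now follows from Theorem 2.3(iii).

For the converse, enumerate the cells of $\mathcal A_1,\mathcal A_2,\dots$ as $A^1,A^2,\dots$. Choose disjoint intervals $I_i\subset(0,1]$ and put $\tau=1$. On $I_i$, take the intensity $|I_i|^{-1}dt\,\lambda_{2^{i+1}}(dx)$ and the integrands $W^\psi(t,x)=\varepsilon_{A^i}x1_{\{\psi\in A^i\}}$. This model is in Case C.

For a cell of $\Pi(\varepsilon)$ with $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$, only levels larger than $k$ contribute to differences. The squared increments have integral at most $2\sum_{l>k}\varepsilon_l^2\le4\varepsilon^2$, and the bracket is at most $\varepsilon|x|$. By (9), summed over $i$, the weak modulus is at most 2.

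We have $|X(I_i)|_\Delta=\varepsilon_{A^i}|U_i|$, where the $U_i$ are independent, with $EU_i^2=1$ and $EU_i^4\le4$. By the Paley–Zygmund inequality, $P(|U_i|\ge1/2)\gtrsim1$. Jensen's inequality gives

$$E\,\mathrm{Var}_r(X)\gtrsim\Big(\sum_{k\ge1}\varepsilon_k^rN(\varepsilon_k)\Big)^{1/r}.$$

If this sum diverges, then $\sum_i\varepsilon_{A^i}^r1_{\{|U_i|\ge1/2\}}=\infty$ almost surely, by independence. Dividing $\mathcal W$ by 2 completes the proof. $\square$

PROOF OF THEOREM 2.6(i). We apply the case $n=1$ of Theorem 2.3 to an enlarged class. Take $K=\Delta=1$. Localize as in Step 1 of that proof, so that $D_A^2*\nu_\infty\le\varepsilon^2$ for all rational $\varepsilon$ and all $A\in\Pi(\varepsilon)$.

Put $D=D_\Psi$. Deleting the set $\{D>1\}$ changes every $V_n$ by at most $D1_{\{D>1\}}*(\mu+\nu)_\tau$, which has mean at most 2. So we assume $D\le1$. Define

$$C_t=\tfrac12(D^2*\nu_t+1-e^{-t}),\qquad\chi_u(t)=\int_0^11_{\{C_{t-}+v(C_t-C_{t-})\le u\}}\,dv .$$

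The process $C$ is predictable and strictly increasing, with values in $[0,1)$. The predictable processes $\chi_u$ increase with $u$, and $\int\chi_u\,dC=u\wedge C_\infty$.

Fix $n$. Let $z$ consist of rationals $0\le u_1\le u_1'\le\dots\le u_n\le u_n'\le1$ and indices $\psi_j,\phi_j\in\Psi$. Put

$$W^z=\sum_jc_j(W^{\psi_j}-W^{\phi_j}),\qquad c_j=\chi_{u_j'}-\chi_{u_j}.$$

Then $c_j\ge0$ and $\sum_jc_j\le1$, so $|W^z|\le D$. This class is again in Case A or C, and it contains zero.

Let $T=\inf\{t:C_t\ge u\}$. The process $\chi_u$ equals 1 before $T$ and 0 after $T$. Hence $\int\chi_u\,dX^\psi$ lies between $X^\psi_{T-}$ and $X^\psi_T$. As $u$ decreases strictly to $C_t$, we have $T>t$ and $T\downarrow t$, so this integral tends to $X_t^\psi$. Therefore

$$V_n(X)\le\sup_z|M[W^z]_\tau| .\tag{11}$$

For $l\ge1$, put $s=2^{-l}$ and $\eta=s^2/(2n)$, and choose $\varepsilon$ attaining $N_n(s)$. Classify $z$ by the integer parts of $u_j/\eta$ and $u_j'/\eta$, and by the cells $A_j,B_j\in\Pi(\varepsilon)$ containing $\psi_j,\phi_j$. The number of classes is at most

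$$\binom{1/\eta+2n}{2n}N_n(s)^{2n}\le\{e(1+4^l)N_n(s)\}^{2n}.$$

For a given class, let $H$ be the minimum of 2 and $\sum(\chi_{v+\eta}-\chi_v)$, where the sum runs over the $2n$ grid points $v$ of the class. The oscillation of $W^z$ on the class is at most

$$HD+\max_jD_{A_j}+\max_jD_{B_j}.$$

Now $(HD)^2*\nu_\infty\le4\int H\,dC\le4s^2$. Each of the two maxima has squared $L^2(\nu)$-norm at most $(n\wedge N(\varepsilon))\varepsilon^2\le s^2$. So the oscillation has norm at most $4s$.

At level 0 use the trivial partition, on which the oscillation is at most $2D$. At scales in $(2^{-l-1},2^{-l}]$ use the common refinement of levels $0,\dots,l$. This is an NFP with modulus at most 8. Its entropy integral is

$$\lesssim\sum_{l\ge1}2^{-l}\sqrt{n\{l+\log N_n(2^{-l})\}}\lesssim J_n[N].$$

Theorem 2.3(i) for one interval, with $a=\delta=1$ and $K=8$, together with (11) gives $V_n(X)\lesssim J_n[N]+\xi_n$. Since $J_n[N]\gtrsim\sqrt n$, an application of (2) finishes the proof. $\square$

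PROOF OF THEOREM 2.6(ii). The upper bound follows from (i), because $J_n[N]$ is monotone in $N$. Take $\Delta=1$ and put $d_k=\lfloor\log_2N(2^{-k})\rfloor$. Let $\Psi$ be the set of binary sequences with finitely many ones. For $2^{-k-1}<\varepsilon\le2^{-k}$, let $\Pi(\varepsilon)$ classify them by their first $d_k$ digits.

Fix $n$ and $q\ge1$. Put

$$s_k=2^{-k}\sqrt{n\wedge2^{d_k}},\qquad k(i)=\min\{k:s_k\le2^{-i}\},\qquad e_i=d_{k(i)} .$$

Then $0=e_0<e_1\le e_2\le\cdots$. For $1\le i\le q$ and $e_{i-1}<e\le e_i$, put

$$\sigma_e=2^{-i}/\sqrt{n(e_i-e_{i-1})}.$$

If $e_i>d_k$, then $k(i)>k$, and so $2^{-i}<s_k$. Hence

$$\sum_{e>d_k}\sigma_e^2\le\frac{4s_k^2}{3n}.\tag{12}$$

The model runs in discrete time, with $n$ rounds of $e_q$ steps. At each step $\mu$ has one point, marked by a fair coin $x\in\{0,1\}$. Each round builds a binary word, one digit per step. Suppose that before step $e$ the current word is $v$.

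- If $v$ was visited an even number of times in earlier rounds, the step is *active*. We append $x$, and put
$$W^\psi=\sigma_e1_{\{\psi\text{ extends }v\}}\big(2\cdot1_{\{\psi_e=x\}}-1\big).$$
- Otherwise we put $W^\psi=0$, and append the digit opposite to the one appended at the previous visit to $v$.

The integrands are predictable and have conditional mean zero. By induction on $d$, each word of length $d$ is visited at most $\lceil n/2^d\rceil\le2n/(n\wedge2^d)$ times.

Let $A\in\Pi(2^{-k})$. The bracket $D_A$ vanishes except at steps $e>d_k$ of rounds that visit the word defining $A$. At such steps it is at most $2\sigma_e$. By (12), $D_A^2*\nu_\tau\le\frac{32}3\,4^{-k}$. Thus $\|\mathcal W\|_\Pi\le7$.

In each round, a sequence $\psi$ that extends the final word gains the sum of $\sigma_e$ over the active steps. The average gain over all words of length $e_q$ is zero, so the oscillation is at least this sum. For each $e$, step $e$ is active in at least half of the rounds. Hence, surely,

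$$V_n(X)\ge\frac n2\sum_e\sigma_e=\frac{\sqrt n}2\sum_{i=1}^q2^{-i}\sqrt{e_i-e_{i-1}}\ge\frac{\sqrt n}4\sum_{i=1}^q2^{-i}\sqrt{e_i}.$$

Finally, $\varepsilon=2^{-k(i)}$ is admissible in the definition of $N_n(s)$ for $s\ge2^{1-i}$, and $1+N(\varepsilon)\le2^{e_i+1}$. Therefore $J_n[N]\lesssim\sqrt n\sum_{i\ge1}2^{-i}\sqrt{e_i}$. Dividing $\mathcal W$ by 7 and letting $q\to\infty$ proves the claim. $\square$
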